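# What a third hidden layer gains after a coordinatewise Heaviside layer: exact rates for smooth and sparse functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully connected nets whose first hidden layer consists of Heaviside neurons, each reading one coordinate, and whose later layers use a sigmoid such as the logistic function. Let $d\ge2$, count every entry of the weight matrices, and let the $n$ parameters be polynomially bounded. On $r$-smooth functions with $r\ge1$, the worst-case uniform error has exact order $(n\log n)^{-r/(r+d-1)}$ with two hidden layers and $\max\{(n\log n)^{-r/d},n^{-1}\}$ with three. Neither a larger fixed depth nor oblique Heaviside neurons improve the second order. Thus the third layer gains a power of $n$ for every $r>1$, but it saturates at $r=d$. For functions supported on $s$ of $N^d$ cubes and accuracies $\varepsilon\le cN^{-2r}$, we find the least numbers of parameters and of neurons, up to constants independent of $s$, $N$ and $\varepsilon$.

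**Keywords:** approximation theory, deep nets, saturation, depth separation, localized approximation, sparse approximation.

## 1. Introduction

A basic task in the theory of deep learning is to measure what one more layer can do. Localized approximation is an early example. Chui, Li and Mhaskar [3] showed that a net with two hidden layers can recognize a cube, whereas a shallow Heaviside net cannot. The first layer compares the coordinates of the input with thresholds, and the second combines the answers.

Lin [9] used a Heaviside layer of this kind, followed by one sigmoidal layer, to approximate smooth and spatially sparse functions. His result covers smoothness $r\le1$. To remove this saturation, Liu [10] added a second sigmoidal layer and stated the rate $n^{-r/d}$ for all $r>0$, with $n$ polynomially bounded parameters. Neither paper gives a lower bound that separates the two depths. Moreover, the rate in [10] does not improve when the support of the target shrinks.

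In this paper we determine the rates at both depths, for the layered nets and the parameter count defined in [10]. With a coordinatewise first layer, two hidden layers attain the exponent $r/d$ exactly when $r\le1$, and three attain it exactly when $r\le d$. For $r<d$, the rate of [10] can be improved by the factor $(s/(N^d\log n))^{r/d}$ once $n$ is large relative to $N$, and by no more. For $r>d$ it fails in the class as defined. The construction in [10] feeds the input directly to sigmoidal neurons. If such connections are allowed, we show that two hidden layers already give the optimal rate on smooth functions.

The gap between the two depths has a simple cause. When $r>1$, accuracy $\varepsilon$ requires about $1/\varepsilon$ Heaviside neurons, although the information in the target lies on a grid with only $\varepsilon^{-1/r}$ points per axis. Most weights of the second layer therefore carry no information about the target. A third layer can store that information behind a narrow second layer.

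Our tools are a count of effective parameters on a product grid, a slicing estimate for sparse functions, and a localization in which a few neurons serve many cells at once.

## 2. Main results

Let $d\ge2$, $X=[0,1]^d$ and $x=(x^{(1)},\dots,x^{(d)})$. Let $\sigma_0(t)=\mathbf 1[t\ge0]$. A *net* with $L\ge2$ hidden layers of widths $d_1,\dots,d_L$ is a function
$$
H(x)=a\cdot h_L(x),\qquad h_1(x)=\sigma_0(W_1x+b_1),\qquad h_j(x)=\sigma(W_jh_{j-1}(x)+b_j)\quad(2\le j\le L).\tag{2.1}
$$
As in [10], its number of parameters is
$$
\tilde n=\sum_{j=1}^L d_j(d_{j-1}+1)+d_L,\qquad d_0=d.\tag{2.2}
$$
We call the net *coordinatewise* if every row of $W_1$ has at most one nonzero entry. The Heaviside neurons used for localization in [3, 9, 10] are of this kind. We call the net *$B$-bounded* if its widths and the moduli of its parameters are at most $B$.

Write $r=k+v$ with $k\in\mathbb N_0$ and $0<v\le1$. Let $\mathcal F_r$ be the set of $f\in C^k(X)$ such that
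$$
|\partial^\alpha f|\le1\quad(|\alpha|\le k),\qquad |\partial^\alpha f(x)-\partial^\alpha f(z)|\le\|x-z\|^v\quad(|\alpha|=k).
$$
The norm $\|\cdot\|_\infty$ is the supremum over $X$.

**Assumption 1.** The function $\sigma$ is bounded and Lipschitz.

**Assumption 2.** For some $\gamma>0$, we have $|\sigma(t)-\sigma_0(t)|=O(|t|^{-\gamma})$ as $|t|\to\infty$. Near some point $b_0$, the function $\sigma$ is of class $C^{k+2}$, and $\sigma^{(j)}(b_0)\neq0$ for $1\le j\le k+1$.

The logistic function $1/(1+e^{-t})$, the function $(1+\tanh t)/2$ and the Gompertz function satisfy both assumptions. The lower bounds use only Assumption 1.

The constants $c,C$, and those implicit in $\asymp$, may depend on $d,r,\sigma,L$ and on the exponents $A,T$ below. They never depend on $f,N,s,\varepsilon,n,B$ or $D$.

### 2.1. Approximation of smooth functions

Put
$$
e_L(n)=\sup_{f\in\mathcal F_r}\inf_H\|f-H\|_\infty,
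$$
where $H$ ranges over the $n^A$-bounded nets with $L$ hidden layers and $\tilde n\le n$. Define $e_L^{\mathrm c}(n)$ in the same way with coordinatewise nets.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Fix $L\ge3$ and a sufficiently large $A$. For all large $n$,*
$$
e_2^{\mathrm c}(n)\asymp\begin{cases}(n\log n)^{-r/d},&r\le1,\\ (n\log n)^{-r/(r+d-1)},&r\ge1,\end{cases}
\qquad
e_L(n)\asymp e_L^{\mathrm c}(n)\asymp\begin{cases}(n\log n)^{-r/d},&r<d,\\ n^{-1},&r\ge d.\end{cases}
$$
*For the logistic function, the first formula remains true when the parameters are unrestricted in size.*

For every $r>1$ we have $r/(r+d-1)<\min\{r/d,1\}$, so the third layer gains a power of $n$. For example, at $r=d=2$ the two orders are $(n\log n)^{-2/3}$ and $n^{-1}$.

The second formula shows that Theorem 2.1 and Corollary 2.2 of [10] cannot hold for the class (2.1) when $r>d$. In their proof, the subnet that emulates Taylor polynomials takes $x$ itself as input and so bypasses the Heaviside layer. This bypass alone removes the saturation.

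**Proposition 2.2.** *Let Assumptions 1 and 2 hold. Allow $h_2=\sigma(W_2h_1+Ux+b_2)$, and count the entries of $U$ as parameters. Then, for every $r>0$ and sufficiently large $A$, the order of $e_2^{\mathrm c}(n)$ becomes $(n\log n)^{-r/d}$. No fixed number of further layers improves it.*

### 2.2. Approximation of sparse functions

Divide $X$ into $N^d$ cubes of side $1/N$, and let $1\le s\le N^d$. Let $\mathcal F_r(N,s)$ consist of those $f\in\mathcal F_r$ that vanish outside a union $S$ of at most $s$ closed cubes of this partition. The set $S$ may depend on $f$. In particular, $\mathcal F_r(1,1)=\mathcal F_r$.

For an accuracy $\varepsilon\le N^{-r}$, define
$$
q=\frac{\varepsilon^{-1/r}}N,\qquad M=sq^d,\qquad
\Lambda=\begin{cases}\min\{s,N\}\,q,&r\le1,\\[2pt] \min\big\{s,\ N(s/N)^{\frac{r-1}{d-1}}\big\}\,q^r,&1<r<d,\\[2pt] s^{r/d}q^r,&r\ge d.\end{cases}
$$
Thus $M$ counts the cells of side $\varepsilon^{-1/r}$ in $s$ cubes, and $\Lambda$ will be the width needed in the first layer. In all cases $\Lambda\ge\min\{s,N\}q$.

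**Theorem 2.3.** *Let Assumption 1 hold, and let $L\ge2$, $B\ge2$ and $0<\varepsilon\le cN^{-r}$. There is an $f\in\mathcal F_r(N,s)$ such that every net $H$ with $L$ hidden layers and $\|f-H\|_\infty\le\varepsilon$ has the following properties.*

*(a) $d_1\ge c\Lambda$.*

*(b) If $H$ is $B$-bounded, it has at least $cM/\log(B/\varepsilon)$ nonzero parameters.*

*(c) If $H$ is $B$-bounded and coordinatewise, then*
$$
M^{1/d}d_2+\sum_{j=3}^Ld_{j-1}d_j\ \ge\ \frac{cM}{\log(B/\varepsilon)}.
$$

*(d) If $H$ is coordinatewise, $L=2$ and $\sigma$ is logistic, then $d_2\ge cM^{1-1/d}/\log M$, whatever the size of the parameters.*

In (c), the matrix $W_2$ counts as though it had only $M^{1/d}$ columns, while (a) forces it to have at least $c\Lambda$. The next theorem meets both constraints together.

**Theorem 2.4.** *Let Assumptions 1 and 2 hold, and let $T\ge1$. There is an $A=A(d,r,\sigma,T)$ with the following property. For every $0<\varepsilon\le\frac12N^{-r}$ and $f\in\mathcal F_r(N,s)$, the inequalities*
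$$
\|f-H\|_\infty\le\varepsilon,\qquad |H(x)|\le\varepsilon^T\quad(x\in X\setminus S)\tag{2.3}
$$
*are satisfied by a coordinatewise $\varepsilon^{-A}$-bounded net of each of the following shapes.*

*(a) Two hidden layers, with*
$$
d_1\le C\Lambda,\qquad d_2\le \frac{CM^{1-1/d}}{\log(2q)}.
$$

*(b) Three hidden layers, with, for any prescribed $1\le D\le M^{1-1/d}$,*
$$
d_1\le C\Lambda,\qquad d_2\le CD,\qquad d_3\le\frac{CM}{D\log(2\min\{q,D\})}.
$$

**Corollary 2.5.** *Let Assumptions 1 and 2 hold, let $A$ be sufficiently large, and let $0<\varepsilon\le cN^{-2r}$. Among $\varepsilon^{-A}$-bounded nets, the least size needed for accuracy $\varepsilon$, in the worst case over $\mathcal F_r(N,s)$, has the following exact order.*

| Nets | Parameters $\tilde n$ | Neurons |
|---|---|---|
| $L=2$, coordinatewise | $\Lambda M^{1-1/d}/\log(1/\varepsilon)$ | $\Lambda+M^{1-1/d}/\log(1/\varepsilon)$ |
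| fixed $L\ge3$, coordinatewise or not | $\Lambda+M/\log(1/\varepsilon)$ | $\Lambda+\sqrt{M/\log(1/\varepsilon)}$ |

In this range, three hidden layers with $n$ parameters have error of order
$$
(s/N^d)^{r/d}\max\{(n\log n)^{-r/d},\,n^{-1}\}.
$$
Sparseness separates the two depths even for Lipschitz functions. For $r\le1$, the ratio of the two parameter counts is of order $\min\{s,N\}/s^{1/d}$, which equals $N^{1-1/d}$ when $s=N$.

The first row has two restrictions. It concerns coordinatewise nets, and its parameter entry uses the full count (2.2). We claim no separation for oblique first layers, or for the number of nonzero weights. The second row holds under either count. The neuron column does not depend on this convention, and on $\mathcal F_r$ it gives a polynomial separation whenever $d\ge3$ and $r<d-1$.

For $cN^{-2r}<\varepsilon\le cN^{-r}$, our upper and lower bounds may differ by a factor $\log(1/\varepsilon)$.

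## 3. Related work

The closest lower bound is due to Kong, Chen, Langer and Schmidt-Hieber [8]. They observed that a deep Heaviside net has at most $d_1+1$ pieces on a line. Their argument uses only the first layer, so it already gives the barrier $1/n$ for (2.1), and we use it for Theorem 2.3(a). What is new in (a) is the dependence on $N,s,r$ and its sharpness.

For Lipschitz functions, [8] obtains error $O(1/p)$ with two Heaviside layers of widths $p$ and $O(p^d)$. With a sigmoidal second layer, our results reduce the second width to $O(p^{d-1}/\log p)$ and show that this is optimal for coordinatewise nets with polynomially bounded parameters.

Guo, Shi and Lin [6] proved the lower bound $(n\log^2n)^{-r/d}$ for Lipschitz activations and polynomially bounded parameters. Their bound has the same order at every fixed depth. Theorem 2.3(b) is a standard count of this type, and (c) is the refinement that distinguishes depths. The exponent $d-1$ is familiar from Maiorov's work on ridge functions [13]. Part (d) uses Warren's theorem [18] together with the substitution of Bartlett and Williamson [2] for logistic nets on discrete inputs. We know of no earlier polynomial separation of two from three hidden layers for this architecture on smoothness classes.

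When the first layer is smooth, saturation can be avoided at small depth [5, 11, 14]. A logarithmic gain is known for ReLU nets [17], and Nagler [15] determined their exact rate with bounded parameters. Those constructions do not apply behind a Heaviside layer that is followed by only one or two layers.

Our logarithmic gain comes from Lemma 4.2. It is a version, with one side fixed in advance, of the decomposition of an $R\times R$ Boolean matrix into $O(R/\log R)$ equality matrices [1, 16]. The use of short blocks goes back to Lupanov [12]. Coding smooth functions with boundedly many bits per cell goes back to Kolmogorov and Tikhomirov [7].

For sparse functions, Chui, Lin, Zhang and Zhou [4] gained the factor $(s/N^d)^{1/p}$ in $L^p$ with ReLU nets. That factor disappears as $p\to\infty$, whereas our estimates are in the uniform norm.

## 4. Proofs

A function on $X$ is *additive* if it has the form $\sum_lg_l(x^{(l)})$. Let $\mathcal V$ be a linear space of functions on $X$. A *gated term over $\mathcal V$* is a function
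$$
\mathbf 1[u=0]\;g_0\,g_1^{\alpha_1}\cdots g_d^{\alpha_d},\qquad|\alpha|\le k,
$$
where $u,g_0,\dots,g_d\in\mathcal V$, the function $u$ is integer-valued, and $|g_l|\le C$.

### 4.1. Localized approximation on many cells at once

A gated term costs a bounded number of sigmoidal neurons. The emulation of powers by differences in the following proof is classical [14].

**Lemma 4.1.** *Let $|\alpha|\le k$ and $0<\eta\le1/2$. There is a function*
$$
G(z,y)=\sum_{i\le C}a_i\,\sigma(Kz+w_i\cdot y+b_0),
$$
*with parameters bounded by $\eta^{-C}$, such that*
$$
\big|G(z,y)-\mathbf 1[z=0]\,y_0y_1^{\alpha_1}\cdots y_d^{\alpha_d}\big|\le\eta
$$
*for all $z\in\mathbb Z$ and all $y$ in a fixed bounded subset of $\mathbb R^{d+1}$.*

**Proof.** Put $j=|\alpha|+1$. By polarization, the monomial is a fixed linear combination of powers $t^j$ of linear forms $t=w\cdot y$. For each of these, take
$$
\frac1{\tau^j\sigma^{(j)}(b_0)}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(Kz+i\tau t+b_0).
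$$
If $z=0$, this equals $t^j+O(\tau)$. If $z\ne0$ and $K$ is large, all the values of $\sigma$ lie within $O(K^{-\gamma})$ of the same limit. The coefficients sum to zero, so the expression is then $O(\tau^{-j}K^{-\gamma})$. Choose $\tau=c\eta$ and $K=C\eta^{-(j+1)/\gamma}$. ∎

**Lemma 4.2.** *For every integer $R\ge1$ there are $m\le CR/\log(2R)$ maps $\psi_1,\dots,\psi_m:\{1,\dots,R\}\to\{0,\dots,R\}$ with the following property. For every $E\subset\{1,\dots,R\}$ there are $z_\mu\in\{-1,\dots,R\}$ such that*
$$
\mathbf 1_E(p)=\sum_{\mu=1}^m\mathbf 1[\psi_\mu(p)=z_\mu]\qquad(1\le p\le R).
$$

**Proof.** For bounded $R$, take $m=R$ and $\psi_\mu(p)=p$.

Otherwise put $t=\lfloor\frac12\log_2R\rfloor$, $b=\lceil R/t\rceil$ and $m=2b$. Split $\{1,\dots,R\}$ into blocks $I_1,\dots,I_b$ of size at most $t$. Choose independent uniformly random subsets $Y_{\mu\beta}\subset I_\beta$. Let $\psi_\mu=\beta$ on $Y_{\mu\beta}$, and let $\psi_\mu=0$ elsewhere.

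Given $E$, join $\beta$ to $\mu$ when $Y_{\mu\beta}=E\cap I_\beta$. A matching that covers all the blocks gives the required identity: put $z_\mu=\beta$ if $\mu$ is matched to $\beta$, and $z_\mu=-1$ if $\mu$ is unmatched.

Suppose that Hall's condition fails for some $E$. Then there are $j\le b$ blocks, a subset of each, and a set of $j$ indices $\mu$ outside which none of these subsets is drawn. At least $b$ indices lie outside that set. The probability that such a choice exists is therefore at most
$$
\sum_{j\ge1}(b\,2^tm)^j(1-2^{-t})^{jb}\le\sum_{j\ge1}\big(b\,2^tm\,e^{-b2^{-t}}\big)^j.
$$
Since $b2^{-t}\ge\sqrt R/\log_2R$, this is less than $1$ for large $R$. ∎

Now fix $f\in\mathcal F_r(N,s)$ and $\varepsilon\le\frac12N^{-r}$. Enlarging $S$, we may assume that it has exactly $s$ cubes. Let $\bar q$ be a power of two with $C_1q\le\bar q<2C_1q$, where $C_1$ is a large constant, and put $h=1/(N\bar q)$. Fix also a power of two $R=2^\rho\le\bar q$.

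For $0\le i\le\rho$, the *cells of level $i$* are the grid cubes of side $h_i=2^{\rho-i}h$. Grid cubes are taken half-open, except at the faces $x^{(l)}=1$. Cells of level $0$ are called *tiles*. A grid cube is *active* if it lies in $S$. By continuity, $f$ vanishes on all inactive cells. Let $y_i(x)\in[0,1]^d$ be the rescaled position of $x$ in its cell of level $i$. Each coordinate of $y_i$ depends on one coordinate of $x$.

**Lemma 4.3.** *There is a function $F=\sum_{i=0}^\rho G_i$ with $\|f-F\|_\infty\le\varepsilon/3$, where*
$$
G_0=\sum_{|\alpha|\le k}c_{0,\alpha}\,y_0^\alpha,\qquad G_i=h_i^r\sum_{|\alpha|\le k}c_{i,\alpha}\,y_i^\alpha\quad(i\ge1).
$$
*Each $c_{i,\alpha}$ is constant on cells of level $i$, vanishes on inactive cells, and is bounded by $C$. For $i\ge1$ it is integer-valued.*

**Proof.** On an active cell of level $i$, let $\Pi_i$ be the Taylor polynomial of $f$ of degree $k$ at the lower corner. Put $\Pi_i=0$ elsewhere. Then $\|f-\Pi_i\|_\infty\le Ch_i^r$.

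Set $G_0=\Pi_0$. For $i\ge1$, expand $\Pi_i-\sum_{j<i}G_j$ in the monomials $y_i^\alpha$ on each cell. Round the coefficients to the nearest multiples of $h_i^r$, and call the result $G_i$. Then
$$
\Big\|f-\sum_{j\le i}G_j\Big\|_\infty\le Ch_i^r,
$$
with $C$ independent of $i$, because only the last rounding contributes. Hence the polynomial rounded at step $i$ is $O(h_i^r)$ on its cell. Equivalence of norms on polynomials of degree $k$ bounds the integers $c_{i,\alpha}$. Finally, $Ch^r\le\varepsilon/3$ if $C_1$ is large. ∎

Fix a level $i$ and a coordinate direction. A *strip* is a row of $2^i$ cells of level $i$ that crosses one tile in that direction. The strips form a product partition of $X$. They can therefore be numbered injectively by an additive integer-valued function $J$ with $0\le J\le h^{-d}$. Let $p(x)\in\{1,\dots,2^i\}$ be the place of the cell of $x$ in its strip. This is a function of one coordinate.

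A *key* is a finite-valued function $\kappa$ on $X$ that is constant on strips. A *batch* is a set of active strips with distinct keys.

**Lemma 4.4.** *Suppose that $\mathcal V$ contains $J$, the coordinates of $y_i$, all functions of $p$, and all functions of $\kappa$. The function equal to $G_i$ on a batch and to zero elsewhere is a sum of at most $C2^i/(i+1)$ gated terms over $\mathcal V$.*

**Proof.** If a key value $\kappa$ occurs in the batch, let $J_\kappa$ be the number of its strip. Otherwise put $J_\kappa=-1$. Then $x$ lies in the batch exactly when $J(x)=J_{\kappa(x)}$.

For $i=0$, each coefficient $c_{0,\alpha}$ agrees on the batch with a bounded function of $\kappa$. So one term with $u=J-J_\kappa$ suffices for each $\alpha$.

For $i\ge1$, fix $\alpha$ and a nonzero integer $e$ with $|e|\le C$. In each strip of the batch, consider the set of places where $c_{i,\alpha}=e$. Apply Lemma 4.2, with $2^i$ in place of $R$, to this set. The maps $\psi_\mu$ are the same for all strips, while the numbers $z_\mu=z_\mu(\kappa)$ depend on the strip. Put $z_\mu(\kappa)=-1$ for unused keys, and define
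$$
u_\mu=(2^i+2)(J-J_\kappa)+\psi_\mu(p)-z_\mu(\kappa)\in\mathcal V.
$$
Since $|\psi_\mu-z_\mu|\le2^i+1$, we have $u_\mu=0$ exactly when $J=J_\kappa$ and $\psi_\mu(p)=z_\mu(\kappa)$. Thus $\sum_\mu\mathbf 1[u_\mu=0]$ is the indicator of the part of the batch where $c_{i,\alpha}=e$. Multiply it by $eh_i^ry_i^\alpha$, and sum over the boundedly many pairs $(\alpha,e)$. ∎

### 4.2. Proof of Theorem 2.4

We begin with the Heaviside layer. Suppose that a finite set of knots containing $0$ is given on each axis. Let $\tilde x$ be obtained by rounding each coordinate of $x$ down to a knot.

**Lemma 4.5.** *One can choose at most $C\Lambda$ knots so that, for every $x\in X$, we have $|f(x)-f(\tilde x)|\le\varepsilon/3$, and $\tilde x$ lies in an active cube of side $1/N$ if and only if $x$ does.*

**Proof.** On each axis, the active cubes project onto at most $\min\{s,N\}$ intervals of length $1/N$. Taking their endpoints as knots gives the second property, and adding knots preserves it.

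If $r\le1$, divide each of these intervals into $\lceil Cq\rceil$ equal parts. For $x$ in an active cube, $\|x-\tilde x\|^r\le\varepsilon/3$. For other $x$, both $f(x)$ and $f(\tilde x)$ vanish.

Now let $r>1$ and $\theta=s/N^d$. Let $\phi_l(t)$ be the $(d-1)$-dimensional volume of $S\cap\{x^{(l)}=t\}$. Then $\int_0^1\phi_l=\theta$, and the support of $\phi_l$ has length at most $\min\{1,s/N\}$.

Put $\Delta(x)=\operatorname{dist}(x,X\setminus S)$, or $\Delta=1$ if $S=X$. All derivatives of $f$ of order at most $k$ vanish on $X\setminus S$. Taylor's formula therefore gives
$$
\|\nabla f(x)\|\le C\Delta(x)^{r-1}.
$$
When $S=X$, this bound follows from the definition of $\mathcal F_r$. The points of $X$ at distance less than $\Delta(x)\le\sqrt d$ from $x$ lie in $S$. Comparing volumes and sections gives
$$
\Delta(x)^d\le C\theta,\qquad \Delta(x)^{d-1}\le C\phi_l(x^{(l)}).
$$
Hence $\|\nabla f(x)\|\le\omega_l(x^{(l)})$ for each $l$, where
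$$
\omega_l=C\phi_l^{\frac{r-1}{d-1}}\quad(r<d),\qquad \omega_l=C\theta^{\frac{r-d}d}\phi_l\quad(r\ge d).
$$
For $r\ge d$, we have $\int_0^1\omega_l=C\theta^{r/d}=C\varepsilon\Lambda$. For $r<d$, Hölder's inequality gives
$$
\int_0^1\omega_l\le C\theta^{\frac{r-1}{d-1}}\min\{1,s/N\}^{\frac{d-r}{d-1}}=C\varepsilon\Lambda.
$$
So $C\Lambda$ further knots split each axis into intervals on which $\int\omega_l\le\varepsilon/(3d)$. Passing from $x$ to $\tilde x$ one coordinate at a time proves the estimate. ∎

**Proof of Theorem 2.4.** We first write $F$ as a sum of gated terms and then realize that sum by a net.

*Step 1: the first layer.* Use the neurons $\sigma_0(x^{(l)}-t)$, where $t$ runs over the knots of Lemma 4.5. For every additive $g$, the function $g(\tilde x)$ is a linear combination of their outputs. The coefficients are the initial values and successive increments of the univariate summands.

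*Step 2: two hidden layers.* Take $R=\bar q$, so that the tiles are the cubes of side $1/N$.

Among any $t$ cubes, some coordinate of the cube index takes at least $t^{1/d}$ values. Remove one cube for each of these values, call the removed set a *group*, and repeat. Halving a set of $t$ cubes takes $O(t^{1-1/d})$ removals. Hence the active cubes split into $O(s^{1-1/d})$ groups, and within each group some coordinate $l$ distinguishes the cubes.

Fix a group and a level $i$. Use strips in a direction other than $l$. Take as key the index of the interval of length $h_i$ that contains $x^{(l)}$. A key value belongs to at most $2^{i(d-2)}$ strips of the group, so the group splits into $2^{i(d-2)}$ batches.

Lemma 4.4 applies with $\mathcal V$ the space of additive functions. It writes $F$ as a sum of at most
$$
Cs^{1-1/d}\sum_{i=0}^\rho\frac{2^{i(d-1)}}{i+1}\le\frac{CM^{1-1/d}}{\log(2q)}\tag{4.1}
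$$
gated terms.

*Step 3: three hidden layers.* We may assume that $D$ is a power of two. Take $R=\min\{\bar q,D\}$ and $D_i=2^iD/R$, so that $D_i\ge2^i$.

At level $i$, use strips in the first direction. There are $m_i=s(\bar q/R)^d2^{i(d-1)}$ active strips. Order them by $J$, and cut the list into at most $D_i$ runs of length at most $\lceil m_i/D_i\rceil$. Choose half-integers $t_j$ that separate consecutive runs, and use the key
$$
\kappa=\sum_j\sigma_0(J-t_j).
$$
The active strips then form at most $\lceil m_i/D_i\rceil$ batches.

The functions required by Lemma 4.4 are spanned by the constant $1$ and the following *features*:

- $J$ and the $d$ coordinates of $y_i$;
- the functions $\sigma_0(J-t_j)$;
- the functions $\sigma_0(p-j-\frac12)$ for $1\le j<2^i$.

Over all levels there are at most $(d+3)\sum_iD_i\le CD$ features. The number of gated terms is at most
$$
C\sum_{i=0}^\rho\Big(\frac{m_i}{D_i}+1\Big)\frac{2^i}{i+1}
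\le \frac{CM}D\sum_{i=0}^\rho\frac{2^{(i-\rho)(d-1)}}{i+1}+\frac{CR}{\rho+1}
\le\frac{CM}{D\log(2R)}.\tag{4.2}
$$
The last step uses $R\le Cq\le CM^{1/d}\le CM/D$.

*Step 4: realization.* Since $N\le\varepsilon^{-1/r}$, all counts, function values and coefficients above are bounded by a fixed power of $1/\varepsilon$. Replace each gated term using Lemma 4.1, with $\eta$ so small that the total error is at most $\varepsilon^T/6$.

In case (a), the arguments of the resulting neurons are additive. Step 1 supplies their values at $\tilde x$, and (4.1) bounds $d_2$.

In case (b), these neurons form the third layer, and (4.2) bounds $d_3$. Each feature is either an additive function $g$, or $\sigma_0(g)$ with $g$ additive and $|g|\ge\frac12$. One neuron of the second layer approximates it, through
$$
\frac{\sigma(b_0+\tau g)-\sigma(b_0)}{\tau\sigma'(b_0)}=g+O(\tau g^2)
\qquad\text{or}\qquad \sigma(Kg)=\sigma_0(g)+O(K^{-\gamma}).
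$$
Constant terms are absorbed in the biases of the third layer. The output is a Lipschitz function of the features, with a constant polynomial in $1/\varepsilon$. Polynomially large values of $1/\tau$ and $K$ therefore make the additional error at most $\varepsilon^T/6$.

In both cases the net is $\varepsilon^{-A}$-bounded, and
$$
|H(x)-F(\tilde x)|\le\varepsilon^T/3\qquad(x\in X).
$$
Lemmas 4.3 and 4.5 now give $\|f-H\|_\infty\le\varepsilon$. They also give $F(\tilde x)=0$ for $x\notin S$. This proves (2.3). ∎

### 4.3. Proof of Theorem 2.3

The widths may depend on the target, so we need one function that forces all the bounds together. It consists of a row of bumps, which forces $d_1$, and a block of small bumps, which forces the later layers.

*Step 1: the targets.* Fix a smooth $\varphi$ with compact support in $(0,1)^d$, with $0\le\varphi\le1$ and value $1$ at the center. The *bump* on a cube $z+[0,\lambda]^d\subset X$ is
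$$
c_1\lambda^r\varphi((x-z)/\lambda).
$$
For small $c_1$, every signed sum of bumps on cubes with disjoint interiors belongs to $\mathcal F_r$. Indeed, the bounds for one bump follow by scaling. For points in different cubes, compare each with a boundary point of its cube on the segment joining them, where all derivatives vanish.

Put $s'=\lceil s/2\rceil$ and $\ell_2=\lfloor (s')^{1/d}\rfloor$. Choose integers $\ell,m$ as follows:

- if $r\le1$, or if $1<r<d$ and $s'\le N$, take $\ell=1$ and $m=\min\{s',N\}$;
- if $1<r<d$ and $s'>N$, take $\ell=\lfloor(s'/N)^{1/(d-1)}\rfloor$ and $m=\lfloor N/\ell\rfloor$;
- if $r\ge d$, take $\ell=\ell_2$ and $m=1$.

In each case $m\ell\le N$, $m\ell^d\le s'$ and $\ell\le\ell_2$. Moreover,
$$
mq\asymp\Lambda\quad(r\le1),\qquad m\ell^rq^r\asymp\Lambda\quad(r>1).\tag{4.3}
$$
The boxes $[0,m\ell/N]\times[0,\ell/N]^{d-1}$ and $[0,\ell_2/N]^d$ share a cube. Their union thus consists of at most $2s'-1\le s$ cubes, and we take it as $S$.

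Let $h_*=(3\varepsilon/c_1)^{1/r}$. For a small enough constant in the hypothesis, $h_*\le1/(4N)$. Put $\lambda=h_*$ if $r\le1$, and $\lambda=\ell/(2N)$ if $r>1$. Let $f_1$ be the sum of $\nu=\lfloor m\ell/(N\lambda)\rfloor$ bumps of side $\lambda$, placed in a row in $[0,m\ell/N]\times[0,\lambda]^{d-1}$. Their height is $a=c_1\lambda^r\ge3\varepsilon$.

In $[\ell_2/(2N),\ell_2/N]^d$, place a grid of $P^d$ cubes of side $h_*$, where
$$
P=\lfloor\ell_2/(2Nh_*)\rfloor\ge2,\qquad P^d\asymp M.
$$
Their interiors are disjoint from the row. Let $\Gamma$ be the set of their centers, and let $\varphi_z$ be the bump centered at $z\in\Gamma$. Then
$$
f_\xi=f_1+\sum_{z\in\Gamma}\xi_z\varphi_z\in\mathcal F_r(N,s)\qquad(\xi\in\{-1,1\}^\Gamma).
$$
We say that $H$ *serves* $\xi$ if $\|f_\xi-H\|_\infty\le\varepsilon$. In that case
$$
\xi_zH(z)\ge2\varepsilon\qquad(z\in\Gamma).\tag{4.4}
$$

*Step 2: the first layer.* Suppose that $H$ serves some $\xi$. Along the line through the centers of the row, each Heaviside neuron changes its value at most once. This line contains $\nu$ disjoint segments on which $f_\xi$ passes from $0$ to $a$.

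If $j$ neurons change on one such segment, then $H$ takes at most $j+1$ values there. Hence $a\le2\varepsilon(j+1)$, and $j\ge a/(6\varepsilon)$ because $a\ge3\varepsilon$. Summing over the segments and using (4.3), we obtain
$$
d_1\ge\frac{\nu a}{6\varepsilon}\ge c\Lambda.
$$
Thus (a) holds for every $\xi$.

*Step 3: counting general nets.* Consider the $B$-bounded nets with at most $p$ nonzero parameters, where $p\ge1$. There are at most $B^L(CB^2)^p$ choices for the widths and the positions of these parameters. At most $p$ Heaviside neurons are nonconstant, and each has at most $(P^d+1)^{d+1}$ possible restrictions to $\Gamma$.

Round all parameters after the first layer toward zero to multiples of $\delta$. By Assumption 1 and induction over the layers, the output changes by at most $CB^{2L}\delta$. Take $\delta=\varepsilon/(CB^{2L})$. By (4.4), the rounded net still has the signs $\xi$ on $\Gamma$. Since $P\le C\varepsilon^{-1/r}$, these nets together serve at most
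$$
\exp\big(Cp\log(B/\varepsilon)\big)\tag{4.5}
$$
vectors $\xi$. Hence, for small $c$, the nets that violate (b) serve at most $2^{P^d/2}$ vectors.

*Step 4: counting coordinatewise nets.* In a coordinatewise net, the argument of the $j$th neuron of the second layer is an additive function $\sum_lg_{jl}(x^{(l)})$. On the product set $\Gamma$, it is determined by $dP$ numbers, however large $d_1$ is. If the net is $B$-bounded, these numbers have modulus at most $2B^2$.

Suppose that the left side of (c) is at most $p$. Then $H|_\Gamma$ is determined by the widths and by at most $Cp$ real numbers. These are the values of the $g_{jl}$ and the parameters after the second layer. Rounding them as in Step 3 again gives (4.5). So, for small $c$, the nets that violate (c) serve at most $2^{P^d/2}$ vectors.

*Step 5: logistic nets with unrestricted parameters.* We use Warren's theorem [18]: if $Q\ge p$, then $Q$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta Q/p)^p$ sign vectors in $\{-1,1\}^Q$.

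Let $L=2$ and $d_2\le D$, where $D$ is an integer. Pad the second layer with zero output weights. For $z\in\Gamma$ we can then write
$$
H(z)=\sum_{j=1}^D\frac{a_j}{1+\prod_lt_{jl}(z^{(l)})},\qquad t_{jl}=e^{-g_{jl}}>0.
$$
Clearing the positive denominators gives a polynomial of degree at most $dD+1$ in $p=D(dP+1)$ variables. If $p\le P^d$, these nets therefore serve at most $(4eP^d)^p$ vectors. This is at most $2^{P^d/2}$ when $D\le cM^{1-1/d}/\log M$ and $c$ is small.

Finally, $P^d\ge4$, so $3\cdot2^{P^d/2}<2^{P^d}$. Some $\xi$ is thus served by no net that violates (b), (c) or (d). The function $f=f_\xi$ has all the stated properties. ∎

### 4.4. Proofs of the remaining statements

**Proof of Corollary 2.5.** The hypothesis gives $q\ge\varepsilon^{-1/(2r)}$, so $\log(2q)\asymp\log(1/\varepsilon)$.

For the lower bounds, use Theorem 2.3 with $B=\varepsilon^{-A}$. Parts (a) and (c) hold for the same $f$, and they give the first row because $\tilde n\ge d_1d_2$. Parts (a) and (b) give the second row, since a net with $U$ neurons has $O(U^2)$ parameters. Step 2 above counts only nonconstant neurons, so the second row also holds for nonzero parameters.

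Theorem 2.4(a) gives the upper bounds in the first row. For the second row, apply Theorem 2.4(b) as follows.

- For parameters with $r\ge d$, take $D=1$. Then $\tilde n\le C(\Lambda+M)\le C\Lambda$, because $\Lambda=M^{r/d}$.
- For parameters with $r<d$, take $D=q^\beta$ with $\beta=\frac12\min\{1,d-\max\{r,1\}\}$. Since $\Lambda\le sq^{\max\{r,1\}}$, we get $d_1d_2\le CMq^{-\beta}$ and $d_2d_3\le CM/\log(2q)$.
- For neurons, take $D=\sqrt{M/\log(1/\varepsilon)}$. Then $d_2+d_3\le CD$.

For $L>3$, append layers of two neurons that approximate the identity by the difference quotient in Section 4.2. ∎

**Proof of Theorem 2.1.** Take $N=s=1$. Then $M=\varepsilon^{-d/r}$ and $\Lambda=\varepsilon^{-\max\{1,1/r\}}$. The two parameter counts in Corollary 2.5 become
$$
\frac{\varepsilon^{-(\max\{r,1\}+d-1)/r}}{\log(1/\varepsilon)}
\qquad\text{and}\qquad
\varepsilon^{-\max\{1,1/r\}}+\frac{\varepsilon^{-d/r}}{\log(1/\varepsilon)}.
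$$
Setting each equal to a constant multiple of $n$ and solving for $\varepsilon$ gives the stated orders. At these values $\log n\asymp\log(1/\varepsilon)$, so polynomial bounds in $n$ and in $1/\varepsilon$ are equivalent. For the logistic function with unrestricted parameters, use Theorem 2.3(d) in place of (c). ∎

**Proof of Proposition 2.2.** Take $N=s=1$ and the gated terms from Step 2 of Section 4.2. Use the multiples of $h$ as knots, so that $d_1\le C\varepsilon^{-1/r}$.

Every function in those terms is an additive step function on these knots, except for the local coordinates. Each local coordinate is a linear function minus such a step function. With the matrix $U$, the second layer can therefore evaluate all of them at $x$ itself, and Lemma 4.5 is not needed. By (4.1), accuracy $\varepsilon$ costs $O(\varepsilon^{-d/r}/\log(1/\varepsilon))$ parameters.

The count in Step 3 of Section 4.3 still applies when the entries of $U$ are rounded with the other parameters. It gives the matching lower bound at every fixed depth. ∎
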